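# Sharp Iteration Counts for Red-Black Domain Decomposition Methods on a Uniform High Contrast Checkerboard

Claude

*Autonomous unpublished manuscript*

**Abstract:** Na and Xu bounded the condition number $\kappa$ of the red-black Dirichlet-Neumann algorithm by $1+C\epsilon(1+\log(H/h))^2$, where $\epsilon\le1$ is the ratio of the coefficients. We determine how far the resulting convergence estimate can be improved. The setting is the $N\times N$ checkerboard on the unit square, with P1 elements on a uniform mesh and $H/h$ even and large. We count conjugate gradient iterations in exact arithmetic, for a fixed tolerance and the worst right-hand side. The count is of order $\kappa^{1/4}$ when $N$ is fixed. It is of order $\kappa^{1/4}+\kappa^{1/2}/\log\log(H/h)$ when $N$ is large enough in terms of $H/h$. Both results are two-sided and uniform in $\epsilon$. The lower bounds hold for every Krylov combination of Dirichlet-Neumann and Neumann-Neumann steps, or of Dirichlet-Dirichlet steps, with arbitrary scalar weights.

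**Keywords:** Discontinuous coefficients, Domain decomposition, Cross points, Conjugate gradients, Lower bounds.

## 1 Introduction

Diffusion problems with large coefficient jumps are a standard application of nonoverlapping domain decomposition. The classical aim is a bound that does not depend on the jumps, as in Mandel and Brezina [14]. Jumps can also speed up convergence. Gander and Dubois [9] showed this for optimized Schwarz methods with two subdomains, and Liu and Xu [13] for a Robin-type method on red-black partitions.

Na and Xu [15] compared the Dirichlet-Neumann (D-N), Neumann-Neumann (N-N), Dirichlet-Dirichlet (D-D) and Robin-Robin (R-R) algorithms. For the red-black D-N algorithm, which goes back to [8, 17], they proved
$$\kappa\le 1+C\epsilon(1+\log(H/h))^2. \tag{1.1}$$
Liang, Ma, Wu and Xu [12] recently obtained the same bound for arbitrary two-colorings by adding a coarse space. In the other direction, Brenner and Sung [5] proved that the squared logarithm is sharp for the condition numbers of the Bramble-Pasciak-Schatz and Neumann-Neumann preconditioners. Chaudet-Dumas and Gander [6] studied the failure of the continuous D-N method at a cross point.

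By (1.1), the preconditioned conjugate gradient (PCG) method needs $O(1+\sqrt\epsilon\log(H/h))$ iterations. Are that many necessary? A lower bound on $\kappa$ cannot decide this, because PCG depends on the whole spectrum. We know of no earlier lower bound on the number of Krylov iterations for these algorithms.

We answer the question for the uniform $N\times N$ checkerboard used in the experiments of [15], with $H/h$ even and large. Put
$$L=\log(H/h),\qquad M=\sqrt\epsilon\,L,\qquad q(s)=\Big(\frac{s}{1+s}\Big)^2 .$$
Let $E_k$ be the worst relative energy error of the D-N algorithm after $k$ PCG steps. Estimate (1.1) gives $E_k\le2q(CM)^k$. For every $N\ge2$ and $k\le cL$, we prove
$$\tfrac12\,q(cM/k)^k\le E_k\le 2\,q(CN^2M/k)^k. \tag{1.2}$$
For $N\ge N_0(H/h)$ and $k\le cL/\log L$, we prove
$$\tfrac12\,q\Big(\frac{cM}{\min\{k,\log L\}}\Big)^k\le E_k\le 2\,q\Big(\frac{CM}{\min\{k,\log L\}}\Big)^k. \tag{1.3}$$
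The upper bound in (1.3) holds for all $N$ and $k$.

Thus, although (1.1) is sharp, a fixed partition needs only about $\kappa^{1/4}$ iterations. In an estimate that is uniform in $N$, the factor $\log(H/h)$ can be divided by $\log\log(H/h)$ and by no more. The lower bounds remain true if D-N and N-N steps are mixed, with weights and relaxation parameters chosen adaptively. They also hold for D-D steps.

Roughly speaking, the square roots of the large eigenvalues of the red-to-black energy ratio lie within $O(1)$ of the numbers $8L/(\pi^2m)$, $m=1,2,\dots$. With few subdomains, PCG removes these eigenvalues one at a time. With many subdomains, the clusters with odd $m$ fill intervals of relative width at least $c/L$, and this limits the gain.

Several tools come from earlier work. The picture of a corner field that is radial in the good conductor and angular in the poor one is Keller's [11]. Lemma 3.4 is a quantitative finite element version of a construction of Bonnetier, Dapogny, Triki and Zhang [3]; see also [7] for rounded corners. Polynomials that remove outliers are classical [1], and the effect of eigenvalue spacing on PCG is studied in [2]. Fourier analysis of a substructuring method appears in [4].

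Section 2 describes the algorithms and Section 3 locates the spectrum. Sections 4 and 5 prove (1.2) and (1.3). Section 6 compares the results with the experiments of [15].

## 2 Model problem and domain decomposition algorithms

Consider
$$-\nabla\cdot(\nu\nabla u)=f\ \text{ in }\Omega=(0,1)^2,\qquad u=0\ \text{ on }\partial\Omega.$$
Divide $\Omega$ into $N\times N$ squares of side $H=1/N$, where $N\ge2$, and color them as a checkerboard. Let $\nu=\nu_R$ on the red region $\Omega_R$ and $\nu=\nu_B$ on the black region $\Omega_B$, with $\epsilon=\nu_R/\nu_B\in(0,1]$. The interior vertices of the partition are the cross points.

Each square is divided into $n\times n$ cells of side $h$, and each cell is cut by a diagonal. **Throughout, $n=H/h$ is even and larger than an absolute constant.** The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

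Let $W\subset H_0^1(\Omega)$ be the P1 space, $W_B$ its restriction to $\overline\Omega_B$, and $V_\Gamma$ its trace space on the interface $\Gamma$. The Dirichlet integral over a square is the sum of the squared differences along horizontal and vertical mesh edges, with weight $1/2$ on the boundary. It does not depend on the cell diagonals. In each quarter of a square, we take them parallel to the diagonal of the square that crosses this quarter. The mesh then has all the symmetries of the squares.

We identify $u\in V_\Gamma$ with its discrete harmonic extension and define
$$b(u,w)=\int_{\Omega_B}\nabla u\cdot\nabla w,\qquad r(u,w)=\int_{\Omega_R}\nabla u\cdot\nabla w,\qquad b(Tu,w)=r(u,w).$$
Write $b(u)=b(u,u)$ and $r(u)=r(u,u)$. The eigenvalues of $T$ are $\mu_1\ge\mu_2\ge\dots>0$. Exchanging the colors replaces $T$ by $T^{-1}$.

The Schur complements $S_B,S_R$ have the forms $\nu_Bb,\nu_Rr$, and $S=S_R+S_B$. A tilde denotes elimination of the cross point values by minimization. The preconditioned operators of [15] are

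- D-N: $\widetilde S_B^{-1}\widetilde S$;
- N-N: $(\delta_R^2\widetilde S_R^{-1}+\delta_B^2\widetilde S_B^{-1})\widetilde S$;
- D-D: $(\delta_R^2S_R+\delta_B^2S_B)(S_R^{-1}+S_B^{-1})$,

where $\delta_R,\delta_B$ are scalar weights.

**Lemma 2.1.** *These three operators are similar, respectively, to*
$$I+\epsilon T,\qquad(\delta_B^2+\delta_R^2(\epsilon T)^{-1})(I+\epsilon T),\qquad(\delta_R^2+\delta_B^2(\epsilon T)^{-1})(I+\epsilon T).$$
*In the first two cases, $T$ is restricted to an invariant subspace that contains all eigenvectors with eigenvalue different from $1$. In all cases, the eigenspaces of $T$ are orthogonal in the energy inner product of the system.*

**Proof.** Let $\varphi_v$ be the nodal function of a cross point $v$. Summing over its four grid neighbors,
$$b(\varphi_v,u)=r(\varphi_v,u)=\tfrac12\sum_{x\sim v}(u(v)-u(x)).$$
So $T\varphi_v=\varphi_v$. Moreover, $\widetilde S,\widetilde S_R,\widetilde S_B$ are the restrictions of $S,S_R,S_B$ to the common orthogonal complement of the $\varphi_v$. This gives the first two formulas. The third follows by writing the flux as $S_Bu$. The energy forms are multiples of $b((I+(\epsilon T)^{\pm1})u,u)$. ∎

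Let $\mathcal L_k$ be the set of real Laurent polynomials
$$p(\mu)=\sum_{|j|\le k}p_j\mu^j,\qquad p(-1/\epsilon)=1.$$
Take $k$ D-N or N-N steps with any weights and relaxation parameters, forming any affine combinations of iterates on the way. By Lemma 2.1, the initial error $e^0$ becomes $p(T)e^0$ for some $p\in\mathcal L_k$. The same holds for $k$ D-D steps. Define
$$E_k^*=\min_{p\in\mathcal L_k}\ \max_{\mu_j\ne1}|p(\mu_j)|.$$

**Lemma 2.2.** *There is an initial error $e^0\neq0$ such that $\|p(T)e^0\|\ge E_k^*\|e^0\|$ in the energy norm for all $p\in\mathcal L_k$. In particular, $E_k^*\le E_k$.*

**Proof.** This is the Laurent version of a known fact about conjugate gradients [10]. The sum $\sum_{\mu_j\ne1}w_jp(\mu_j)^2$ is convex in $p$ and linear in the probability vector $w$. By the minimax theorem, some $w$ makes it at least $(E_k^*)^2$ for all $p$. Give $e^0$ the coordinates $\sqrt{w_j}$ in an orthonormal eigenbasis. ∎

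A lower bound on $E_k^*$ therefore applies even if the parameters depend on the right-hand side.

## 3 Influence of cross points on the spectrum

From now on we rescale so that $h=1$ and the squares have side $n$.

### 3.1 Reduction to one dimension

At a corner $v$ of a square $Q$, use polar coordinates $(\rho,\phi)$, and put $t=\log\rho$ and $\ell=\log(n/4)$. The *neck* at $v$ is the part of $Q$ with $0<t<\ell$. The *core* $Q^\circ$ is $Q$ without its four corner discs of radius $n/4$.

For $u\in W_B$ and a black square $Q$, let $\bar u_{Q,v}(t)$ be the mean of $u$ over the arc of radius $e^t$. Label the two black squares at each cross point $v$ as $Q_v^\pm$, and define the *profile*
$$g=\Phi u,\qquad g_v(t)=\bar u_{Q_v^+,v}(t)-\bar u_{Q_v^-,v}(t).$$
We write $|g(t)|$ for the Euclidean norm over the cross points and $\|g\|$ for the $L^2(0,\ell)$ norm.

Let $\mathcal G$ be the space of vectors $(U_{Q_v^+}-U_{Q_v^-})_v$, where $U$ assigns a number to each black square and vanishes on those touching $\partial\Omega$. Its dimension is the number $N_B$ of black squares that do not touch $\partial\Omega$.

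**Lemma 3.1.** *Let $u\in W_B$, $g=\Phi u$ and $\beta=|u|_{1,\Omega_B}$, and let $r(u)$ refer to the trace of $u$. Then*
$$\tfrac\pi4\|g'\|^2+c|g(0)|^2+c\,\mathrm{dist}(g(\ell),\mathcal G)^2\le\beta^2, \tag{3.1}$$
$$\max_t|g(t)|^2\le C\beta(\beta+\|g\|), \tag{3.2}$$
$$\Big|r(u)^{1/2}-\tfrac2{\sqrt\pi}\|g\|\Big|\le C\beta. \tag{3.3}$$

**Proof.** The energy in a black neck is at least $\frac\pi2\int|\bar u_{Q,v}'|^2dt$. So the two necks at $v$ contribute at least $\frac\pi4\int|g_v'|^2dt$. The energy in $\rho<1$ controls $|\bar u_{Q,v}(0)-u(v)|^2$, because $u$ is piecewise linear there. The energy in the core controls $|\bar u_{Q,v}(\ell)-U_Q|^2$, where $U_Q$ is the mean over the core, or zero if $Q$ touches $\partial\Omega$. These regions are disjoint, which proves (3.1). Then (3.2) follows from $|g(t)|^2\le|g(0)|^2+2\|g\|\|g'\|$.

At corners on $\partial\Omega$, set $\bar u_{Q,v}=0$ and $g_v=0$. The Poincaré and Friedrichs inequalities give, at every corner of a black square,
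$$\int_0^\ell\max_\phi|u-\bar u_{Q,v}|^2dt+n^{-2}\|u-\bar u_{Q,v}(\ell)\|_{0,Q^\circ}^2\le C|u|_{1,Q}^2. \tag{3.4}$$
The energy of any extension in a red neck is at least $\frac2\pi\int|u(t,0)-u(t,\pi/2)|^2dt$. There are two red necks at each cross point, so (3.4) gives the lower bound for $r(u)^{1/2}$ in (3.3).

For the upper bound, take a red square. Let $u_i$ be the mirror image of $u$ across its $i$th side, with $u_i=0$ if that side lies on $\partial\Omega$. Choose a partition of unity $\chi_1,\dots,\chi_4$, scaled from a fixed one, that is smooth away from the corners and has $\chi_i=1$ on the $i$th open side. Within distance $n/3$ of a corner, let the functions of the two adjacent sides be $2\phi/\pi$ and $1-2\phi/\pi$.

With $I_h$ the nodal interpolant, $w=I_h\sum\chi_iu_i$ extends the trace of $u$, if we set $w=u$ at the corners. On a corner cell, $|\nabla w|\le C\sum|\nabla u_i|$. At any other point, freeze the values $u_i$ and use $\nabla I_h\chi_i=\nabla\chi_i+O(\rho^{-2})$. In the neck between sides 1 and 2, this gives
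$$|\nabla w|\le\frac2{\pi\rho}\Big(1+\frac C\rho\Big)|u_1-u_2|+C\sum_i|\nabla u_i|.$$
In the core, it gives
$$|\nabla w|\le Cn^{-1}\max_{i,j}|u_i-u_j|+C\sum_i|\nabla u_i|.$$
Apply (3.4) and sum over the red squares:
$$r(u)^{1/2}\le\Big(\tfrac4\pi\|g\|^2+C\max_t|g(t)|^2\Big)^{1/2}+C\beta.$$
Together with (3.2), this proves (3.3). ∎

Conversely, let $g$ be continuous with $g(0)=0$, and let $g(\ell)\in\mathcal G$ be generated by $U$. Extend $g$ by zero to $t<0$. Define $\psi$ on the black squares by
$$\psi=U_{Q_v^\pm}\pm\tfrac12\big(g_v(t)-g_v(\ell)\big)\quad\text{in }Q_v^\pm\cap\{\rho<n/4\},$$
and by $\psi=U_Q$ elsewhere in $Q$. The two values at each cross point agree. Set $\Psi g=I_h\psi\in W_B$.

**Lemma 3.2.** *Suppose $g$ is $C^2$ except possibly at one point. Put $K_v=\sup(|g_v'|+|g_v''|)$ and $K^2=\sum_vK_v^2$. Then*
$$|\psi-\Psi g|_{1,\Omega_B}+\|\Phi\Psi g-g\|\le CK,\qquad|\Psi g|_{1,\Omega_B}^2\le\tfrac\pi4\|g'\|^2+CK^2.$$

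**Proof.** The function $\psi$ has profile $g$ and energy $\frac\pi4\|g'\|^2$. Near $v$, each of $|\nabla\psi|$, $|\nabla I_h\psi|$ and $|\psi-I_h\psi|$ is at most $CK_v/(1+\rho)$. Also $|\nabla(\psi-I_h\psi)|\le CK_v/(1+\rho)^2$, except on elements meeting one of at most three circles. A circle of radius $\rho\ge1$ meets $O(\rho)$ elements. Integrating these bounds proves the lemma. ∎

### 3.2 Location of the eigenvalues

Put $\Lambda=8L/\pi^2$. Let $m_1\le m_2\le\cdots$ list each odd positive integer $N_B$ times and each even one $(N-1)^2-N_B$ times.

**Theorem 3.3.** *Every eigenvalue of $T$ satisfies*
$$\big|\sqrt{\mu_j}-\Lambda/m_j\big|\le C.$$

**Proof.** Consider $-g''=\xi^2g$ on $(0,\ell)$, with $g(0)=0$, $g(\ell)\in\mathcal G$ and the natural condition $g'(\ell)\perp\mathcal G$. Its eigenfunctions are $e\sin(m\pi t/(2\ell))$, with $e\in\mathcal G$ for odd $m$ and $e\perp\mathcal G$ for even $m$. The $j$th frequency is $\xi=m_j\pi/(2\ell)$.

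For $u\in V_\Gamma$, extend $g=\Phi u$ linearly to $(-C_0,\ell+C_0)$, so that its end values are $0$ and the projection of $g(\ell)$ onto $\mathcal G$. For a large absolute $C_0$, (3.1) shows that the extension satisfies $\frac\pi4\int|g'|^2\le b(u)$. Require it to be orthogonal to the first $j-1$ eigenfunctions on the longer interval. Then (3.3) gives
$$r(u)^{1/2}\le\Big(\frac{8(\ell+2C_0)}{\pi^2m_j}+C\Big)b(u)^{1/2}.$$
The min-max principle yields the upper bound.

The lower bound is trivial unless $\xi$ is smaller than a small absolute constant. In that case, let $g$ lie in the span of the first $j$ eigenfunctions on $(0,\ell)$. Then $\|g^{(i+1)}\|\le\xi\|g^{(i)}\|$ for all $i\ge0$. The inequality $\sup|y|^2\le\|y\|^2/\ell+2\|y\|\|y'\|$ gives $K^2\le C\xi\|g'\|^2$. By Lemmas 3.1 and 3.2, the trace $u$ of $\Psi g$ satisfies
$$b(u)\le\tfrac\pi4(1+C\xi)\|g'\|^2,\qquad r(u)^{1/2}\ge\Big(\frac2{\sqrt\pi\,\xi}-C\Big)\|g'\|.$$
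These traces form a space of dimension $j$. Hence $\sqrt{\mu_j}\ge4/(\pi\xi)-C$, which is the lower bound. ∎

**Remark 1.** Applying the theorem to $T$ and $T^{-1}$ shows that the D-N condition number satisfies $\kappa-1\asymp M^2$. For $N\ge4$, it equals $1+\epsilon(8L/\pi^2+O(1))^2$.

The error term in Theorem 3.3 hides the spacing of the eigenvalues once $m_j$ exceeds $\sqrt L$. The next lemma bounds all the gaps. Define
$$\Theta=\{\vartheta\in(0,\pi):\ \cot^2(\vartheta/2)=\mu_j\ne1\text{ for some }j\}.$$

**Lemma 3.4.** *Every point of $[0,\pi]$ lies within $C_1/L$ of $\Theta$, where $C_1$ is an absolute constant.*

**Proof.** Fix a cross point $v$. Let $A/L\le\xi\le\log L$, with $A$ a large constant, and put $\mu=\coth^2(\pi\xi/4)$ and $\xi_+=\max\{1,\xi\}$. In each sector at $v$, let $\phi'$ be the angle from the bisector. Define
$$\alpha=\pm\frac{\cosh\xi\phi'}{\cosh(\pi\xi/4)}\ \text{ on }Q_v^\pm,\qquad\alpha=\pm\frac{\sinh\xi\phi'}{\sinh(\pi\xi/4)}\ \text{ on the red sectors},$$
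with the red signs chosen to make $\alpha$ continuous. Set $w=\chi(t)e^{i\xi t}\alpha(\phi)$, where $\chi(t)=\chi_0(t/\ell)$ for a fixed real nonzero $\chi_0\in C_c^\infty(1/2,1)$. Then
$$(\partial_t^2+\partial_\phi^2)w=\sigma(t)\alpha(\phi),\qquad\sigma=(\chi''+2i\xi\chi')e^{i\xi t}.$$
On each ray, the red outer normal derivative of $w$ is $\mu$ times the black one.

Put
$$a_\pm(w,z)=\int_{\Omega_R}\nabla w\cdot\nabla\bar z\pm\mu\int_{\Omega_B}\nabla w\cdot\nabla\bar z.$$
For $z\in W$, Green's formula gives
$$a_-(w,z)=-\iint_{\rm red}\sigma\alpha\bar z\,dt\,d\phi+\mu\iint_{\rm black}\sigma\alpha\bar z\,dt\,d\phi.$$
In each sector, split $z$ into its angular mean and a remainder. The remainders are controlled by the angular Poincaré inequality and $\|\sigma\alpha\|_{L^2}\le C(\xi_+/L)^{1/2}$. The red means contribute nothing, since $\alpha$ is odd there.

The black means contribute $\mu$ times a bounded multiple of $\int\sigma\,\overline{(\Phi z)_v}\,dt$. Since $\sigma=(2\chi'e^{i\xi t})'-\chi''e^{i\xi t}$, we have $|\int_t^\ell\sigma|\le C/L$. Integration by parts and (3.1) bound this integral by $CL^{-1/2}|z|_{1,\Omega_B}$. Therefore
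$$|a_-(w,z)|\le C(\mu\xi_+/L)^{1/2}a_+(z,z)^{1/2}.$$
The $t$-derivative on the black sectors gives $a_+(w,w)\ge c\mu\xi^2L/\xi_+$. Both estimates persist for $I_hw$, because $|w-I_hw|_{1,\Omega}\le C\xi_+^2n^{-1/2}$.

It follows that the pencil $(a_-,a_+)$ on $W$ has an eigenvalue of modulus at most $C\xi_+/(\xi L)\le1/2$. Its eigenvalues are $\pm1$ and $(\mu_j-\mu)/(\mu_j+\mu)$. Since $\mu^{-1/2}\le\xi/\xi_+$, some $j$ satisfies
$$|\mu_j^{-1/2}-\mu^{-1/2}|\le C/L.$$
As $\xi$ varies, $\mu^{-1/2}=\tan(\vartheta/2)$ covers $[C/L,1-C/L]$. This treats $[0,\pi/2]$, and exchanging the colors treats $[\pi/2,\pi]$. Omitting the eigenvalue $1$ only changes the constant. ∎

## 4 The case of a fixed number of subdomains

We first prove two approximation lemmas, which are used again in Section 5. Let $\mathsf C_j$ be the Chebyshev polynomial of degree $j$.

**Lemma 4.1.** *Let $J\le k/2$, and let $X,y_1,\dots,y_J>0$ satisfy $\prod_i(y_i/X)\le C^k$. Suppose that*
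$$p(x)=\mathsf C_{k-J}(1-2x/X)\prod_{i=1}^J(1-x/y_i) \tag{4.1}$$
*has modulus at most $1$ on the spectrum of $T$. Then $E_k\le2q(C'\sqrt{\epsilon X})^k$, where $C'$ depends only on $C$.*

**Proof.** The optimality of PCG gives $E_k\le1/p(-1/\epsilon)$. Put $s=\sqrt{\epsilon X}$. At $x=-1/\epsilon$, the Chebyshev factor is at least $\frac12(1+1/s)^{2(k-J)}$, and the product is at least $\max\{1,C^{-k}s^{-2J}\}$. Hence
$$p(-1/\epsilon)\ge\tfrac12\max\{1+1/s,\ 1/(Cs^2)\}^k.$$
Take $C'=\max\{4,2\sqrt C\}$. Then $(1+1/(C's))^2$ is at most the first entry when $s\ge1/C'$, and at most the second otherwise. ∎

**Lemma 4.2.** *Let $p\in\mathcal L_k$, $P(\vartheta)=p(\cot^2(\vartheta/2))$ and $0<20d\le a\le1$. There are a point $\vartheta_*\in[0,\pi]$ and a number*
$$F_*\ge q\big(\sqrt\epsilon/(2a)\big)^k$$
*with the following properties, where $\omega=kad/(\sin^2\vartheta_*+a^2)$.*

*(a) If $\omega\le\omega_0$, an absolute constant, then $|P|\ge F_*/2$ on $[\vartheta_*-d,\vartheta_*+d]$.*

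*(b) Every closed interval $I\subset[\vartheta_*-d,\vartheta_*+d]$ of positive length satisfies*
$$\sup_I|P|\ge F_*\exp\Big(\omega\Big[\frac{ca}d-C\log\frac{4d}{|I|}\Big]\Big).$$

**Proof.** Set
$$F=PD,\qquad D(\vartheta)=\Big(\frac{\sin\vartheta}{\sin(\vartheta+ia)}\Big)^{2k}.$$
The function $P(\vartheta)\sin^{2k}\vartheta$ is a trigonometric polynomial of degree at most $2k$. So $F$ is periodic, analytic and bounded in the closed upper half-plane. On the real line, $|F|$ is even. Let $F_*$ be its maximum there, attained at $\vartheta_*\in[0,\pi]$.

If $\tanh(y/2)=\sqrt\epsilon$, then $P(iy)=1$ and $\coth y\le\epsilon^{-1/2}$. For $\epsilon=1$, we let $y\to\infty$. The maximum principle gives
$$F_*\ge(\cosh a+\coth y\,\sinh a)^{-2k}\ge(1+2a/\sqrt\epsilon)^{-2k},$$
which is the stated bound.

In the lower half-plane, apply the maximum principle to $F(\vartheta)\big(\sin(\vartheta+ia)/\sin(\vartheta-ia)\big)^{2k}$. For real $x$ and $0\le y\le a/2$, this gives
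$$|F(x-iy)|\le F_*\Big(1+\frac{\sinh2a\,\sinh2y}{\sin^2x+\sinh^2(a-y)}\Big)^k.$$
Consequently,
$$|F(\vartheta)|\le F_*e^{C\omega}\qquad\text{for }|\vartheta-\vartheta_*|\le10d. \tag{4.2}$$
Cauchy's estimates now give $|F(\vartheta)-F(\vartheta_*)|\le F_*e^{C\omega}/9$ for $|\vartheta-\vartheta_*|\le d$. Since $|D|\le1$ on the real line, (a) follows.

For (b), let $G_I$ be the Green function of $\mathbb C\setminus I$ with pole at infinity. It equals $\log(4/|I|)$ plus an average of $\log|\vartheta-x|$ over $x\in I$. Put $G_0=\log(4d/|I|)$. Then $G_I(\vartheta_*)\le G_0$, while $G_I\ge G_0+\log9$ on the circle $|\vartheta-\vartheta_*|=10d$.

Write $\max_I|F|=F_*e^{-B}$ with $B\ge0$. By (4.2) and the maximum principle in the disc slit along $I$,
$$\log\frac{|F|}{F_*}\le-B+(C\omega+B)\frac{G_I}{G_0+\log9}.$$
Evaluation at $\vartheta_*$ gives $B\le C\omega G_0$. Finally, on $I$,
$$|D|=\Big(1-\frac{\sinh^2a}{\sin^2\vartheta+\sinh^2a}\Big)^k\le e^{-c\omega a/d}.$$
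Dividing $F$ by $D$ proves (b). ∎

**Theorem 4.3.** *For every $N\ge2$ and $\epsilon\in(0,1]$,*
$$E_k^*\ge\tfrac12q(cM/k)^k\qquad(1\le k\le cL),$$
$$E_k\le2q\big(C\sqrt\epsilon+CN^2M/k\big)^k\qquad(k\ge1).$$
*In particular, (1.2) holds.*

**Proof.** Apply Lemma 4.2 with $d=C_1/L$ and $a=Akd$, where $A=\max\{20,1/\omega_0\}$. Then $a\le1$ for $k\le cL$, and $\omega\le kd/a\le\omega_0$. By Lemma 3.4, the interval in part (a) contains a point of $\Theta$. This proves the lower bound.

Theorem 3.3 implies
$$\sqrt{\mu_j}\le C(1+N^2L/j). \tag{4.3}$$
Take $X=C(1+N^2L/k)^2$, with $C$ so large that the number $J$ of eigenvalues above $X$ is at most $k/2$. Put $y_i=\mu_i$ in (4.1). Then $p$ vanishes at these eigenvalues and has modulus at most $1$ on $[0,X]$. Moreover,
$$\prod_i(y_i/X)\le C^J(k^J/J!)^2\le(Ce^2)^k.$$
Lemma 4.1 gives the upper bound. For $k\le L$ we have $\sqrt\epsilon\le M/k$, which yields (1.2). ∎

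**Remark 2.** Suppose that $S_B^{-1}$ is combined with a balancing coarse correction of dimension $N_c$. On the checkerboard, the P1 preconditioner of [12] has this form with $N_c\le N^2$. The preconditioned operator is the identity on the coarse space. On its $S$-orthogonal complement, it is the compression of $I+\epsilon T$. By Cauchy interlacing, (4.3) persists and the gaps in Lemma 3.4 grow by a factor $O(1+N_c)$. So Theorem 4.3 also holds for PCG with such a preconditioner, with constants depending on $N_c$.

## 5 The case of many subdomains

### 5.1 Width of the eigenvalue clusters

Extend the checkerboard and the mesh to the plane, with $Q_0=[0,n]^2$ black. Put $e_1=(n,n)$ and $e_2=(n,-n)$. For $\tau\in[0,\pi]$, let $V_\tau$ consist of the complex interface functions with
$$u(\cdot+e_1)=-u,\qquad u(\cdot+e_2)=e^{i\tau}u.$$
On $V_\tau$, we take $b$ and $r$ over one square of each color. The form $b$ is positive definite, so the eigenvalues $\mu_1(\tau)\ge\mu_2(\tau)\ge\cdots$ of $(r,b)$ are continuous in $\tau$.

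There are two cross points per period, $(0,0)$ and $(n,0)$. Taking $Q_v^+=Q_0$ at both, $\mathcal G$ is the line spanned by $(2,1-e^{i\tau})$. The proofs of Lemmas 3.1 and 3.2 and Theorem 3.3 apply with sums over one period. They give
$$\big|\sqrt{\mu_m(\tau)}-\Lambda/m\big|\le C. \tag{5.1}$$

We use the classical interior estimate for the five-point Laplacian (see [16]). If a finite element function $w$ satisfies the five-point equation in a disc $B_\rho$ of radius $\rho\ge C$, then on the concentric disc $B_{\rho/2}$,
$$|\nabla w|\le C\rho^{-2}\|w\|_{0,B_\rho}. \tag{5.2}$$

**Lemma 5.1.** *There is an absolute constant $\eta>0$ such that*
$$\mu_m(0)\ge(1+c/L)\,\mu_m(\pi)\qquad\text{for all odd }m\le\eta\sqrt L.$$

**Proof.** Write $m=2j-1$ and $\mu=\mu_m(\pi)$. By (5.1), $\mu\asymp L^2/m^2$, so $\mu/L\ge c\eta^{-2}$. The constants below do not depend on $\eta$, which is chosen small. For $\tau=0$ and $\tau=\pi$, we may work with real functions.

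*Step 1: Two symmetry classes.* Let $Y\subset V_\pi$ consist of the functions that are odd about the diagonals of red squares, and even about the diagonals of black squares and all midlines. Let $Z\subset V_0$ consist of the functions that are odd about the red diagonals parallel to $e_2$, and even about all other diagonals. Both spaces are invariant under $T$.

A fundamental domain for $Z$ is the diamond with vertices $(0,0)$, $(n/2,\pm n/2)$ and $(n,0)$. Its left half is a fundamental domain for $Y$. In both cases, the only essential condition is that the function vanish on the segment from $(0,0)$ to the red center $(n/2,-n/2)$.

Profiles of functions in $Y$ or $Z$ take their values in $\mathcal G$, and $\Psi$ maps such profiles back into the same class. So the proof of Theorem 3.3 places the square root of the $j$th eigenvalue on either space within $C$ of $\Lambda/m$. For small $\eta$, this interval is disjoint from the other intervals in (5.1). Thus the $j$th eigenvalue is $\mu$ on $Y$ and $\mu_m(0)$ on $Z$. The preceding eigenvalues on $Y$ are at least $(1+c/m)\mu$.

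Let $Y_m$ be the span of the first $j$ eigenvectors in $Y$. Let $u_m$ be the last of them, with $b(u_m)=1$. For $u\in Y$, put $U(u)=\bar u_{Q_0,(0,0)}(\ell)$. We regard profiles as scalar functions by choosing a unit vector in $\mathcal G$. Then $U(u)$ is a fixed nonzero multiple of $\Phi u(\ell)$.

*Step 2: The eigenvector is large in the core.* We claim that
$$U(u_m)^2\ge c\mu/L. \tag{5.3}$$
Let $g=\Phi u_m$ and $\xi=4/(\pi\sqrt\mu)$. By (3.3), there is a $t_0$ with $g(t_0)^2\ge c\mu/L$. Put $y(t)=\sin\xi(t-t_0)$ for $t\ge t_0$, and $y(t)=0$ otherwise. Let $z=\Psi y$. Lemma 3.2 applies with $K\le C\xi$. Since $u_m$ is discrete harmonic, it gives
$$b(u_m,z)=\tfrac\pi4(g',y')+O(\xi),\qquad|z|_{1,Q_0}^2\le C\xi^2L.$$
Also $r(z)\le CL$ by (3.3).

Again by (3.3), the quadratic form $r(w)-\frac4\pi\|\Phi w\|^2$ is bounded in modulus by $C(\xi r(w)+\xi^{-1}|w|_{1,Q_0}^2)$. This bound is $O(1/\xi)$ at $u_m$ and $O(\xi L)$ at $z$. Polarization and Lemma 3.2 yield
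$$r(u_m,z)=\tfrac4\pi(g,y)+O(\sqrt L).$$
The equation $r(u_m,z)=\mu b(u_m,z)$ and an integration by parts now give
$$\xi\big[g(\ell)\cos\xi(\ell-t_0)-g(t_0)\big]=(g',y')-\xi^2(g,y)=O(\xi+\xi^2\sqrt L).$$
As $\xi\sqrt L\le C$, we obtain $|g(\ell)|\ge|g(t_0)|-C$. This proves (5.3) for small $\eta$.

*Step 3: The gradient is small in the core.* For $u\in Y_m$, put $\beta_0=|u|_{1,Q_0^\circ}$. We claim that
$$\beta_0^2\le Cb(u)/\mu. \tag{5.4}$$
Let $z$ now be the finite element function on $Q_0$ with $z(0,0)=0$ and
$$\int_{Q_0}\nabla z\cdot\nabla w=\int_{Q_0^\circ}\nabla u\cdot\nabla w$$
for all finite element functions $w$ on $Q_0$. It has the symmetries of the square, so its trace defines an element of $Y$. Also $|z|_{1,Q_0}\le\beta_0$.

After even reflection in the two sides through a corner, $z$ satisfies the five-point equation for $\rho\le n/5$. Apply (5.2) to $z$ minus its mean. This gives $|\nabla z|\le C\beta_0/n$ for $\rho\le n/10$. Together with (3.1), it implies $|\Phi z(t)|\le C\beta_0e^{t-\ell}$. Hence $r(z)\le C\beta_0^2$ by (3.3), and
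$$\beta_0^2=b(z,u)=r(z,T^{-1}u)\le C\beta_0\,\big(b(u)/\mu\big)^{1/2}.$$
This proves (5.4).

*Step 4: Transfer from $Y$ to $Z$.* Let $\zeta(x_1)$ equal $1$ for $x_1\le n/2$ and $0$ for $x_1\ge5n/8$, and be linear in between. For $u\in Y_m$ and $U=U(u)$, define
$$\hat u=U+I_h\big(\zeta(u-U)\big)$$
on the black half of the diamond. Its trace extends to an element of $Z$, and the map $u\mapsto\hat u$ is linear and injective.

The transition region lies in the core, so its energy is at most $C\beta_0^2$ by the Poincaré inequality. The energy on a square is eight times that on the fundamental domain for $Y$, and four times that for $Z$. Thus (5.4) gives
$$2b(\hat u)\le(1+C/\mu)\,b(u). \tag{5.5}$$

Let $\triangle_-$ and $\triangle_+$ be the left and right halves of the red part of the diamond. Let $w$ be the red discrete harmonic extension of $\hat u$. On $\triangle_-$, the difference $w-u$ vanishes on the top side and on the diagonal. It is therefore orthogonal in energy to $u$ there, and
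$$2r(\hat u)-r(u)=8\big(|w-u|_{1,\triangle_-}^2+|w|_{1,\triangle_+}^2\big). \tag{5.6}$$

On the red square $R$, separation of variables gives $\|u\|_{0,R}^2\le Cn\|u\|_{0,\partial R}^2$. Indeed, for data on one side, the $\ell^2$ norm on each parallel grid line is at most that of the data. The trace theorem on $Q_0$ gives $\|u\|_{0,\partial R}^2\le Cn(U^2+b(u))$.

The function $u$ vanishes at the center of $R$. So by (5.2), the common side of $\triangle_\pm$ contains a fixed segment $\gamma$ of length $cn$ on which
$$|u|\le\tfrac12\big(|U|+b(u)^{1/2}\big). \tag{5.7}$$
Let $\varphi(u)$ be $U$ minus the mean of $u$ over $\gamma$. Since $w=U$ on the top side for $x_1\ge3n/4$, the trace and Friedrichs inequalities give
$$|\varphi(u)|\le C|w-u|_{1,\triangle_-}+C|w|_{1,\triangle_+}.$$
By (5.6),
$$2r(\hat u)\ge r(u)+c\,\varphi(u)^2. \tag{5.8}$$
Moreover, (5.7), (5.3), (3.2) and (3.3) give, for small $\eta$,
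$$\varphi(u_m)^2\ge c\mu/L,\qquad\varphi(u)^2\le Cr(u)/\sqrt\mu\quad(u\in Y_m). \tag{5.9}$$

*Step 5: Comparison of Rayleigh quotients.* Write $u=\alpha u_m+u'\in Y_m$, with $u'$ orthogonal to $u_m$ and $b(u)=1$. Put $\Delta=r(u)-\mu$. The gap in Step 1 gives $\Delta\ge(c/m)r(u')$. Hence
$$b(u')\le Cm\Delta/\mu,\qquad\varphi(u')^2\le Cm\Delta/\sqrt\mu\le C\Delta.$$
If $\Delta\le c'\mu/L$ for a small absolute $c'$, then $\alpha^2\ge1/2$, and (5.9) gives $\varphi(u)^2\ge c\mu/L$. So (5.8) yields $2r(\hat u)\ge\mu(1+c/L)$ for every value of $\Delta$. By (5.5) and the min-max principle on $Z$,
$$\mu_m(0)\ge\mu\,\frac{1+c/L}{1+C/\mu}.$$
Since $1/\mu\le C\eta^2/L$, the lemma follows for small $\eta$. ∎

We next return to the finite checkerboard.

**Lemma 5.2.** *Every $\mu_m(\tau)$ and every $1/\mu_m(\tau)$ lies within $C(n)/N$ of the spectrum of $T$ on the $N\times N$ checkerboard.*

**Proof.** In this proof the constants depend on $n$, and we may assume that $N$ is large. Translate the infinite checkerboard so that the colors agree. Let $u\in V_\tau$ be an eigenvector with eigenvalue $\mu$ and $\max|u|=1$. Put $u_N=\chi u$ at the interface nodes, where $\chi(x)=\chi_0(x/(nN))$ for a fixed nonzero $\chi_0\in C_c^\infty((0,1)^2)$.

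The nodal matrix $\mathcal A$ of $r-\mu b$ on the plane has finite range and commutes with translation by $e_1$. Since $\mathcal Au=0$, the residual is
$$\varrho(x)=(\mathcal Au_N)(x)=\sum_y\mathcal A_{xy}(\chi(y)-\chi(x))u(y).$$
Using $u(\cdot+e_1)=-u$, we get
$$|\varrho(x)|\le C/N,\qquad|\varrho(x)+\varrho(x+e_1)|\le C/N^2.$$

Extend $z\in V_\Gamma$ by zero. The black squares $Q$ and $Q+e_1$ share a corner, so
$$\sum_x|z(x)-z(x+e_1)|^2\le Cb(z),\qquad\sum_x|z(x)|^2\le CN^2b(z). \tag{5.10}$$
Now write
$$2\sum_x\varrho\bar z=\sum_x\big(\varrho(x)+\varrho(x+e_1)\big)\bar z(x+e_1)+\sum_x\varrho(x)\big(\bar z(x)-\bar z(x+e_1)\big).$$
Each sum has $O(N^2)$ terms. Hence $|r(u_N,z)-\mu b(u_N,z)|\le Cb(z)^{1/2}$. The first inequality in (5.10) also gives $b(u_N)\ge cN^2$. This proves the claim for $\mu$. Exchanging the colors proves it for $1/\mu$. ∎

### 5.2 Convergence estimates

**Theorem 5.3.** *For all $N\ge2$, $\epsilon\in(0,1]$ and $k\ge1$,*
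$$E_k\le2q\Big(\frac{CM}{\min\{k,\log L\}}\Big)^k.$$
*There is an $N_0$, depending only on $H/h$, such that for $N\ge N_0$, $\epsilon\in(0,1]$ and $1\le k\le cL/\log L$,*
$$E_k^*\ge\tfrac12q\Big(\frac{cM}{\min\{k,\log L\}}\Big)^k.$$

**Proof.** *Upper bound.* Let $m_0=\lfloor\min\{k/4,(\log L)/48\}\rfloor$. If $m_0=0$, apply Lemma 4.1 with $J=0$ and $X=CL^2$.

Otherwise, take $X=(\Lambda/m_0)^2$. For $1\le m\le m_0$, use the root $y_m=(\Lambda/m)^2$ in (4.1) with multiplicity
$$J_m=\Big\lceil\frac k{8m_0}\log\frac{em_0}m\Big\rceil\le\frac k{4m_0}\log\frac{em_0}m.$$
We have $\sum_m\log(em_0/m)\le2m_0$ and $\sum_m\log^2(em_0/m)\le Cm_0$. Therefore $J\le k/2$ and $\prod_m(y_m/X)^{J_m}\le C^k$.

Clearly $|p|\le1$ on $[0,X]$. By Theorem 3.3, an eigenvalue $x>X$ satisfies $|\sqrt x-\Lambda/m|\le C$ for some $m\le m_0$. Hence $|1-x/y_m|\le L^{-1/2}$. Each of the remaining degrees of $p$ contributes a factor at most $4x/X\le(em_0/m)^3$. It follows that
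$$\log|p(x)|\le k\log\frac{em_0}m\,\Big(3-\frac{\log L}{16m_0}\Big)\le0.$$
Lemma 4.1 gives the upper bound.

*Lower bound.* For $k\le\log L$, use Theorem 4.3. Suppose now that $k>\log L$.

For odd $m\le\eta\sqrt L$, Lemma 5.1 and continuity show that the range of $\mu_m(\cdot)$ contains $[\mu_m(\pi),(1+c/L)\mu_m(\pi)]$. In the variable $\vartheta$, this is an interval of length at least $L^{-3}$, lying within $C/L$ of $2m/\Lambda$. Let $\mathcal B$ be the union of these intervals and their images under $\vartheta\mapsto\pi-\vartheta$.

Put $d=C_2/L$, with $C_2\ge C_1$ a large absolute constant. If $\vartheta_*\in[0,\pi]$ is within $\eta L^{-1/2}$ of $0$ or $\pi$, then $[\vartheta_*-d,\vartheta_*+d]$ contains one of the intervals of $\mathcal B$.

Given $p\in\mathcal L_k$, apply Lemma 4.2 with $a=Ad\log L$. Choose the absolute constant $A\ge20$ so that the bracket in part (b) is nonnegative whenever $|I|\ge L^{-3}$.

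If $\omega\le\omega_0$, part (a) and Lemma 3.4 give $\max_\Theta|P|\ge F_*/2$.

If $\omega>\omega_0$ and $k\le cL/\log L$ with $c$ small, then
$$\sin^2\vartheta_*\le kad/\omega_0\le\eta^2/(4L).$$
So part (b) gives $\max_{\mathcal B}|P|\ge F_*$. For fixed $n$, the functions $F/F_*$ lie in the unit balls of finitely many finite-dimensional spaces, independently of $N$ and $\epsilon$. As $D$ has no zero on $\mathcal B$, we have $|P'|\le C(n)F_*$ in a fixed neighborhood of $\mathcal B$. Lemma 5.2 then gives $\max_\Theta|P|\ge F_*/2$ for $N\ge N_0(n)$.

In both cases,
$$\max_\Theta|P|\ge\tfrac12q\big(\sqrt\epsilon/(2a)\big)^k\ge\tfrac12q(cM/\log L)^k,$$
which completes the proof. ∎

**Corollary 5.4.** *Fix a tolerance $\delta\in(0,1/4]$, and let $\kappa$ be the D-N condition number. Let $k_\delta$ and $k_\delta^*$ be the least $k\ge1$ with $E_k\le\delta$ and $E_k^*\le\delta$, respectively. For all $N\ge2$ and $\epsilon\in(0,1]$,*
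$$c\,\kappa^{1/4}\le k_\delta^*\le k_\delta\le C_\delta\min\Big\{N\kappa^{1/4},\ \kappa^{1/4}+\frac{\kappa^{1/2}}{\log\log(H/h)}\Big\}.$$
*If $N\ge N_0(H/h)$, then also*
$$k_\delta^*\ge c\Big(\kappa^{1/4}+\frac{\kappa^{1/2}}{\log\log(H/h)}\Big).$$

**Proof.** We have $\kappa\asymp(1+M)^2$ and $e^{-2/s}\le q(s)\le e^{-2/(1+s)}$. The upper bounds follow by substitution in Theorems 4.3 and 5.3.

The same theorems give $E_k^*>1/4$ for $k\le c\sqrt M$. If $N\ge N_0$, they also give it for $k\le cM/\log L$. These values of $k$ lie in the permitted ranges because $M\le L$. ∎

**Remark 3.** The upper bounds also hold for the N-N algorithm with the classical weights $\delta_i=\nu_i/(\nu_R+\nu_B)$, in place of the square-root weights of [15]. They hold for the D-D algorithm with these two weights exchanged. By Lemma 2.1, the eigenvalues are then proportional to
$$1+\frac{\epsilon}{1+\epsilon^2}\,x,\qquad x=\mu_j+\mu_j^{-1}.$$
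Apply Theorem 3.3 to $T$ and $T^{-1}$. The numbers $x$, in decreasing order, satisfy (4.3), and each $\sqrt x$ lies within $C$ of some $\Lambda/m$. The proofs of the upper bounds use nothing else.

**Remark 4.** The R-R operator of [15] is
$$I-(\gamma_RI-S_B)(\gamma_BI+S_B)^{-1}(\gamma_BI-S_R)(\gamma_RI+S_R)^{-1}.$$
It is analyzed there for all $\gamma_R\ge C\nu_B/h$ and $0<\gamma_B\le c\nu_RH$. It tends to $I+\epsilon T$ as $\gamma_R\to\infty$ and $\gamma_B\to0$. So no PCG estimate valid on that whole parameter range can beat our lower bounds. We make no claim about individually tuned Robin parameters.

## 6 Comparison with numerical experiments

We report no new computations, but two tables in [15] concern this setting, with $\epsilon=1$ and tolerance $10^{-6}$.

For $N=8$ and $H/h=4,8,16,32,64$, Table 4 of [15] lists $15,17,19,21,23$ D-N iterations. With $\sqrt\kappa\approx8L/\pi^2$, the Chebyshev estimate would add about four iterations each time $H/h$ doubles. The observed increase is two.

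For $H/h=8$ and $N=4,8,16,24,32$, Table 5 of [15] lists $9,17,20,20,20$ iterations. The count first grows with $N$ and then levels off, as the upper bound in Corollary 5.4 does.

These data agree qualitatively with the theory, but the meshes are far too coarse to test the asymptotic orders. We have not estimated $N_0(H/h)$, and the exact dependence on $N$ between the two regimes remains open.
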